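# A Short Proof of Zero-shot Boolean Task Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

Nangue Tasse, James and Rosman (2020) showed that the negation, disjunction and conjunction of goal-reaching tasks can be solved by applying the same operators to their extended value functions. Their proof first shows that optimal policies reach their goals and are shared between tasks. We give a shorter proof that makes no use of optimal policies. Once a goal is fixed, a task is described by one real number, and its optimal value is a nondecreasing function of that number. This settles disjunction, conjunction and, for two-valued rewards, negation. One inequality then gives negation for arbitrary real rewards. We also make explicit two conventions on which the theorem depends, and determine exactly when it survives without either of them.

## 1 Introduction

Reinforcement learning (RL) agents are expensive to train, so it is useful to know when a new task can be solved from the solutions of old ones. One way of doing so is *composition*, in which learned value functions are combined directly (Todorov, 2009; Van Niekerk et al., 2019).

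Nangue Tasse et al. (2020) define logical operators on tasks and on goal-oriented value functions. Their main result (their Theorem 3) is that solving a task commutes with all three operators, for arbitrary bounded terminal rewards. Their proof has three stages. An argument by contradiction shows that optimal policies reach the intended goal and agree across tasks. This is used to split each value into a shared return and a terminal reward. Each identity is then computed from the splitting.

We start instead from the fact that, for a fixed goal, the rewards of any two tasks are comparable. Our contributions are the following:

1. *A short proof:* A single comparison lemma gives disjunction, conjunction and two-valued negation, with no analysis of trajectories. Negation for general rewards requires only that we identify the larger of two numbers. The whole proof is Section A of the supplementary material, and it cites no earlier result.

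2. *Fewer hypotheses:* Determinism and the size of the penalty are used only to negate intermediate rewards. The other identities hold for stochastic and discounted tasks, with any penalty.

3. *Exact scope:* The original statement needs a convention about terminal actions and another about its constant $D$. We give counterexamples showing this, and a necessary and sufficient condition for the theorem when either convention is dropped.

## 2 Preliminaries

A task is an undiscounted Markov decision process $(\mathcal S,\mathcal A,\rho,r)$ with an absorbing set of goals $\mathcal G\subseteq\mathcal S$. Acting at a goal yields a terminal reward, after which the reward is $0$ forever. All rewards, including this one, lie in $[r_{\mathrm{MIN}},r_{\mathrm{MAX}}]$, so that $r_{\mathrm{MIN}}\le 0\le r_{\mathrm{MAX}}$. The optimal value $Q^*(s,a)$ is the supremum over policies of the expected return when $a$ is first taken at $s$. As in the original setting, a trajectory that never reaches $\mathcal G$ has return $-\infty$, and optimal values are finite.

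An *episode* is a trajectory up to and including its terminal step. Under deterministic dynamics, $Q^*(s,a)$ is the supremum of the returns of episodes beginning with $(s,a)$. Restricting to Markov policies loses nothing here. Every cycle has negative total reward, since repeating it forever gives $-\infty$, and every cycle-free continuation is followed by some Markov policy.

## 3 Composing Tasks and Value Functions

This section recalls the framework of Nangue Tasse et al. (2020) and states the results. Proofs are in the supplementary material.

**Assumption 1.** The tasks in a set $\mathcal M$ have (i) common states, actions, goals and dynamics, (ii) deterministic dynamics, and (iii) a common reward $r_{s,a}$ whenever $s\notin\mathcal G$.

### 3.1 Operators on Tasks

**Definition 1.** Let $M_{\mathcal U},M_\varnothing\in\mathcal M$ be tasks whose rewards are the pointwise maximum and minimum of all rewards in $\mathcal M$. The operators $\neg,\vee,\wedge$ on $\mathcal M$ are given pointwise by
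$$
r_{\neg M}=r_{M_{\mathcal U}}+r_{M_\varnothing}-r_M,\qquad
r_{M_1\vee M_2}=\max\{r_{M_1},r_{M_2}\},\qquad
r_{M_1\wedge M_2}=\min\{r_{M_1},r_{M_2}\}.
$$

As in the original definition, $\mathcal M$ is closed under these operators. The next assumption is needed for the Boolean axioms, but not for the main theorem.

**Assumption 2.** Every terminal reward takes one of two values $r_\varnothing\le r_{\mathcal U}$.

### 3.2 Extended Value Functions

**Definition 2.** The extended reward of $M$ for the goal $g$ is
$$
\bar r_M(s,g,a)=\begin{cases}\bar r_{\mathrm{MIN}}&\text{if } s\in\mathcal G\setminus\{g\},\\ r_M(s,a)&\text{otherwise,}\end{cases}
$$
where the penalty is a real number satisfying
$$
\bar r_{\mathrm{MIN}}\le\min\{r_{\mathrm{MIN}},\,(r_{\mathrm{MIN}}-r_{\mathrm{MAX}})D\}.\tag{1}
$$
The optimal extended value function $\bar Q^*_M(\cdot,g,\cdot)$ is the optimal value function for the reward $\bar r_M(\cdot,g,\cdot)$.

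Let $L(s,h)$ be the supremum of the total non-terminal reward over episodes from $s$ that end at the goal $h$, with $\sup\emptyset=-\infty$. It does not depend on the task. Unless stated otherwise, we read the definitions with two conventions.

**(C1)** The terminal reward belongs to the goal: $r_M(g,a)=r_M(g)$ for all $a$.

**(C2)** $D$ is a finite bound on the length of optimal episodes. That is, each $L(s,h)$ is unchanged if we allow only episodes of at most $D$ steps, counting the terminal step. For finite $\mathcal S$, one may always take $D=|\mathcal S|$.

Both conventions reflect the original proof. That proof evaluates different tasks at a single terminal action. It also uses $D$ to bound the longest optimal trajectory, although $D$ is introduced as the diameter, which is infinite when some states are absorbing. Section 4 treats the other readings.

With $g$ fixed, the extended reward overwrites every task-dependent quantity except $r_M(g)$. This gives our only lemma.

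**Lemma 1.** *For each $(s,g,a)$ there is a nondecreasing function $f$ on $\{r_M(g):M\in\mathcal M\}$ such that $\bar Q^*_M(s,g,a)=f(r_M(g))$ for all $M\in\mathcal M$.*

### 3.3 From Task Operators to Value Function Operators

**Definition 3.** Let $\bar{\mathcal Q}^*=\{\bar Q^*_M:M\in\mathcal M\}$, and write $\bar Q^*_{\mathcal U},\bar Q^*_\varnothing$ for the members belonging to $M_{\mathcal U},M_\varnothing$. Define, pointwise,
$$
\neg\bar Q^*=\bar Q^*_{\mathcal U}+\bar Q^*_\varnothing-\bar Q^*,\qquad
\bar Q^*_1\vee\bar Q^*_2=\max\{\bar Q^*_1,\bar Q^*_2\},\qquad
\bar Q^*_1\wedge\bar Q^*_2=\min\{\bar Q^*_1,\bar Q^*_2\}.
$$

**Theorem 1** (Nangue Tasse et al., 2020, Theorem 3). *Under Assumption 1, for all $M_1,M_2\in\mathcal M$,*
$$
\text{(i) }\bar Q^*_{\neg M_1}=\neg\bar Q^*_{M_1},\qquad
\text{(ii) }\bar Q^*_{M_1\vee M_2}=\bar Q^*_{M_1}\vee\bar Q^*_{M_2},\qquad
\text{(iii) }\bar Q^*_{M_1\wedge M_2}=\bar Q^*_{M_1}\wedge\bar Q^*_{M_2}.
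$$

Parts (ii) and (iii) hold because $f$ is nondecreasing, and part (i) because $f$ is affine. The other two theorems of the original paper, and its homomorphism, follow without checking the Boolean axioms one by one.

**Corollary 1.** *Under Assumptions 1 and 2, $\mathcal M$ and $\bar{\mathcal Q}^*$ are Boolean algebras, and $M\mapsto\bar Q^*_M$ is an isomorphism between them.*

The composed extended value function determines the ordinary one, and so solves the composed task.

**Corollary 2.** *Under Assumption 1, $Q^*_M(s,a)=\sup_{g\in\mathcal G}\bar Q^*_M(s,g,a)$ for all $M,s,a$.*

## 4 The Scope of Zero-shot Composition

### 4.1 Stochastic and Discounted Tasks

Lemma 1 requires only that the dynamics be shared, so most of the theorem holds more widely.

**Corollary 3.** *Allow stochastic dynamics, a common discount factor and any real penalty, with optimal values still finite. Then (ii) and (iii) hold. Under Assumption 2, so do (i) and Corollary 1.*

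Corollary 2 does not extend in this way. Suppose that all rewards are $0$, the penalty is negative, and the only action leads to each of two goals with probability $1/2$. The ordinary value is then $0$, while both extended values are $\bar r_{\mathrm{MIN}}/2$.

### 4.2 Action-dependent Terminal Rewards

Write $t_M(g)=\sup_b r_M(g,b)$, and let $\mathcal G'$ be the set of goals that can be entered from a non-terminal state.

**Proposition 1.** *In Theorem 1, drop (C1). Then (ii) always holds. Part (i) holds if and only if $t_{\neg M_1}=t_{M_{\mathcal U}}+t_{M_\varnothing}-t_{M_1}$ on $\mathcal G'$. Part (iii) holds if and only if $t_{M_1\wedge M_2}=\min\{t_{M_1},t_{M_2}\}$ on $\mathcal G'$. In particular, all three hold if each goal has an action that is best in every task.*

**Example 1.** Take one goal $g$ and one other state $s$, with two actions that both lead from $s$ to $g$ with reward $-1$. Take the four tasks with $r(g,\cdot)\in\{0,1\}^2$, and let $M$ have terminal rewards $(1,0)$. At $(s,g,a)$, the tasks $M$, $\neg M$ and $M_{\mathcal U}$ have value $0$, while $M\wedge\neg M=M_\varnothing$ has value $-1$. Both (i) and (iii) fail, although Assumptions 1 and 2 hold.

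### 4.3 The Size of the Penalty

Suppose that $s\notin\mathcal G$ and that $g$ is reachable from the successor $s'$ of $(s,a)$. Define
$$
k=\bar r_{\mathrm{MIN}}+\sup_{h\ne g}L(s',h)-L(s',g)\in[-\infty,\infty).
$$
This is the terminal reward below which an agent would abandon $g$ and accept the penalty.

**Proposition 2.** *In Theorem 1, drop (C2) and (1), and allow any real penalty. Then (i) fails at $(s,g,a)$ if and only if $s\notin\mathcal G$, the goal $g$ is reachable from $s'$, and both $k$ and $r_{M_1}(g)$ lie strictly between $r_{M_\varnothing}(g)$ and $r_{M_{\mathcal U}}(g)$.*

A natural alternative to (C2) is to take $D=d$, the diameter over reachable pairs of states. This suffices when non-terminal rewards are nonpositive and $d\,r_{\mathrm{MAX}}\ge-r_{\mathrm{MIN}}$, as in the Four Rooms domain with rewards $-0.1$ and $2$. Indeed, in that case
$$
k\le(r_{\mathrm{MIN}}-r_{\mathrm{MAX}})d-d\,r_{\mathrm{MIN}}\le r_{\mathrm{MIN}}.
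$$
It does not suffice in general.

**Example 2.** Take goals $g,h$ and non-terminal states $s_1,\dots,s_n$, where $n\ge2$. From $s_i$ the agent can move to $h$, or to any $s_j$ with $j>i$, with reward $1$. From $s_1$ it can also move to $g$ with reward $0$, or take an action $a$ that stays in place with reward $-1$. Spare actions duplicate these moves. Take the three tasks that pay $x=-1$, $0$ or $1$ at both goals.

Here $d=1$, so $\bar r_{\mathrm{MIN}}=-n$ satisfies (1) with $D=d$. Since $L(s_1,g)=0$ and $L(s_1,h)=n$, the value at $(s_1,g,a)$ is $-1+\max\{x,0\}$. The task with $x=0$ is its own negation and has value $-1$, but the negation rule returns $0$. As $n$ is arbitrary, no penalty threshold depending only on $d$ and the reward bounds guarantees (i).

Finally, one could read $D=\infty$ literally and set $\bar r_{\mathrm{MIN}}=-\infty$. Negation is then undefined at the infinite values. At the finite values our proof still applies, with the second entry of the maximum in (3) below removed.

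## 5 Related Work

Exact composition of value functions goes back to Todorov (2009), and Van Niekerk et al. (2019) obtain disjunction for deterministic tasks. The framework, Theorem 1 and the substance of Corollaries 1 and 2 are due to Nangue Tasse et al. (2020). Our inequality (4) is the estimate inside their Lemma 2, and the affine form of $f$ corresponds to their Corollary 1. We obtain that form directly, without the existence or agreement of optimal policies. We also need it only for negating intermediate rewards, where Proposition 2 shows that some condition on the penalty is unavoidable. The policy-based argument recurs in Nangue Tasse et al. (2022b).

For two-valued rewards, Nangue Tasse et al. (2022a) observe that each goal's slice of $\bar Q^*_M$ is a slice of $\bar Q^*_{\mathcal U}$ or $\bar Q^*_\varnothing$, and they extend the framework to stochastic tasks. We therefore claim no novelty for the two-valued case of Corollary 3. Terrés-Caballero and van Hoof (2026) formalise the observation for deterministic tasks, starting from the original Corollary 1, and identify tasks with sets of goals. We use essentially that identification to prove our Corollary 1. These are the closest antecedents of Lemma 1, which covers arbitrary real rewards and needs no decomposition of returns.

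Adamczyk et al. (2023) prove one-sided bounds for the maximum and minimum of general rewards. Such bounds become equalities here because the extended rewards for a fixed goal are totally ordered. Nangue Tasse et al. (2025) develop composition over general lattices of tasks. Our comparison of proofs does not cover the full texts of that paper or of Nangue Tasse et al. (2022a).

## 6 Conclusion

Zero-shot composition holds because each entry of an extended value function depends on the task through one real number. The dependence is always monotone, which gives disjunction and conjunction. With deterministic dynamics and a sufficient penalty it is affine, which gives negation.

## Broader Impact

This work is theoretical. The conditions in Section 4 may help practitioners check whether a composed value function is exact before relying on it.

---

# Supplementary Material

## A Proof for Zero-shot Composition

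**Lemma 1.** *For each $(s,g,a)$ there is a nondecreasing $f$ such that $\bar Q^*_M(s,g,a)=f(r_M(g))$ for all $M\in\mathcal M$.*

*Proof.* The rewards $\bar r_M(\cdot,g,\cdot)$ and $\bar r_N(\cdot,g,\cdot)$ of two tasks agree at every state other than $g$. So if $r_M(g)\le r_N(g)$, every policy earns at least as much under the second, and $\bar Q^*_M(s,g,a)\le\bar Q^*_N(s,g,a)$. In particular, equal rewards at $g$ give equal values. Hence $f$ is well defined and nondecreasing. ∎

**Theorem 1.** *Under Assumption 1, the map $M\mapsto\bar Q^*_M$ commutes with (i) $\neg$, (ii) $\vee$ and (iii) $\wedge$.*

*Proof.* Fix $(s,g,a)$ and take $f$ from Lemma 1.

**(ii), (iii):** A nondecreasing function commutes with the maximum and the minimum of two numbers.

**(i):** With $\ell=r_{M_\varnothing}(g)$, $u=r_{M_{\mathcal U}}(g)$ and $x=r_{M_1}(g)$, the claim is
$$
f(u+\ell-x)=f(u)+f(\ell)-f(x),\tag{2}
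$$
so it suffices to show that $f$ is affine. If $s\in\mathcal G$, then $f$ is the identity or the constant $\bar r_{\mathrm{MIN}}$. Otherwise, let $s'$ be the successor of $(s,a)$. An episode ends either at $g$ or at another goal, so
$$
f(z)=r_{s,a}+\max\Big\{L(s',g)+z,\ \ \sup_{h\ne g}L(s',h)+\bar r_{\mathrm{MIN}}\Big\}.\tag{3}
$$
If $g$ is unreachable from $s'$, the first entry is $-\infty$ and $f$ is constant. If $g$ is reachable, then for every $h$ and every $z\ge r_{\mathrm{MIN}}$,
$$
L(s',h)+\bar r_{\mathrm{MIN}}\ \le\ D\,r_{\mathrm{MAX}}+\bar r_{\mathrm{MIN}}\ \le\ D\,r_{\mathrm{MIN}}\ \le\ L(s',g)+z.\tag{4}
$$
The middle inequality is (1). The outer ones hold because, by (C2), at most $D$ rewards are summed, and $r_{\mathrm{MIN}}\le0\le r_{\mathrm{MAX}}$. Hence $f(z)=r_{s,a}+L(s',g)+z$. ∎

## B Proofs of the Corollaries

*Proof of Corollary 1.* Let $E$ be the set of pairs $(s,a)$ at which $r_{M_\varnothing}<r_{M_{\mathcal U}}$, and let $E_M\subseteq E$ be the subset on which $r_M=r_{M_{\mathcal U}}$. By Assumption 2, $r_M=r_{M_\varnothing}$ outside $E_M$. So $M\mapsto E_M$ is injective. It sends $\vee,\wedge,\neg,M_{\mathcal U},M_\varnothing$ to union, intersection, complement in $E$, the set $E$ and the empty set. Thus $\mathcal M$ is isomorphic to an algebra of sets.

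The map $M\mapsto\bar Q^*_M$ is onto $\bar{\mathcal Q}^*$ and preserves the two bounds by definition. It preserves the operators by Theorem 1, and it is injective because $\bar Q^*_M(g,g,a)=r_M(g,a)$. Hence $\bar{\mathcal Q}^*$ is a Boolean algebra isomorphic to $\mathcal M$. ∎

*Proof of Corollary 2.* Consider an episode ending at $h$. Its extended return for $g$ equals its ordinary return if $g=h$, and is no larger otherwise, since $\bar r_{\mathrm{MIN}}\le r_{\mathrm{MIN}}$. Now take the supremum over $g$ and over episodes beginning with $(s,a)$, in either order. ∎

*Proof of Corollary 3.* The proofs of Lemma 1 and of parts (ii) and (iii) apply unchanged. Under Assumption 2 we have $x\in\{\ell,u\}$, so (2) holds for every function $f$. The proof of Corollary 1 then applies as well. ∎

## C Proofs for the Scope of Composition

Assume only Assumption 1, with any real penalty. If $s\in\mathcal G$, then $\bar Q^*_M(s,g,a)$ is $r_M(g,a)$ or $\bar r_{\mathrm{MIN}}$, and all three identities hold there by Definition 1.

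If $s\notin\mathcal G$, splitting episodes by their final goal shows that $\bar Q^*_M(s,g,a)$ is the right side of (3) with $z=t_M(g)$. When $g$ is unreachable from $s'$, this is independent of $M$, and the identities again hold. At every remaining triple,
$$
\bar Q^*_M(s,g,a)=c+\max\{t_M(g),k\},\qquad c=r_{s,a}+L(s',g),\tag{5}
$$
where $c$ is finite and neither $c$ nor $k$ depends on $M$. The goals occurring in these triples are exactly those of $\mathcal G'$.

*Proof of Proposition 1.* Inequality (4) with $z=r_{\mathrm{MIN}}$ gives $k\le r_{\mathrm{MIN}}$, so (5) equals $c+t_M(g)$. Cancelling $c$ shows that each identity is equivalent to the same identity for $t$ on $\mathcal G'$. For disjunction this always holds, since a supremum commutes with a maximum. If an action $b_g$ is best in every task, then $t_M(g)=r_M(g,b_g)$ for all $M$, and all three identities for $t$ follow from Definition 1. ∎

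*Proof of Proposition 2.* Only the triples in (5) need checking, and there $t_M(g)=r_M(g)$. Take $\ell,u,x$ as in (2), and put $y=u+\ell-x$. The difference $\neg\bar Q^*_{M_1}-\bar Q^*_{\neg M_1}$ at $(s,g,a)$ is
$$
\max\{\ell,k\}+\max\{u,k\}-\max\{x,k\}-\max\{y,k\}.
$$
Since $x,y\in[\ell,u]$, this vanishes if $k\le\ell$ or $k\ge u$. If $\ell<k<u$, it equals
$$
k+u-\max\{\ell+u,\ x+k,\ y+k,\ 2k\}=\min\{k-\ell,\ u-x,\ x-\ell,\ u-k\},
$$
which is nonzero exactly when $\ell<x<u$. ∎
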